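# Converse theorems for the random-direction method in synchronization on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a manifold $M$ try to agree by minimizing a sum of pairwise costs $\phi(x_i,x_j)$ over the edges of a graph. McRae and Boumal ruled out spurious local minimizers on simply connected real Stiefel manifolds, for all connected graphs at once, by testing the Hessian along one random vector field. We prove converses to this method.

For every closed connected manifold and every smooth nondegenerate coupling, either some graph has a stable unsynchronized equilibrium, or a nontrivial random field of Sobolev regularity, with a drift, passes the test with non-strict inequality. For analytic couplings on surfaces, and for invariant analytic couplings on isotropy irreducible spaces of dimension at least two, this becomes an exact criterion. All connected graphs are free of spurious local minimizers if and only if some common noise synchronizes uncoupled agents while making $\phi$ a supermartingale. On every closed connected manifold, the method also gives the optimal graph-independent constant for robustness to external fields.

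As applications, we classify the benign analytic interactions on $S^2$ and find the sharp threshold for exponential interactions on $S^m$, $m\ge2$. We also show that the round sphere is the only ellipsoid in $\mathbb R^3$ on which all connected Kuramoto networks synchronize.

## 1 Introduction and results

We study which manifolds and interactions make every connected network synchronize. Positive results have come from guessing a good descent direction [1, 2, 3, 6]. Negative results have come from particular configurations, usually cycles wound around a closed curve [4]. When the guess fails and cycles give no counterexample, neither approach decides the question. We show that the absence of a good direction itself produces a counterexample.

Section 1.1 states this for arbitrary closed manifolds. Section 1.2 gives the exact criterion, and Section 1.3 applies it to spheres and surfaces. Section 1.4 treats robustness.

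### 1.1 Problem setup and the general converse

Let $M$ be a closed connected smooth manifold of dimension $m\ge1$. A *coupling* is a smooth symmetric function $\phi:M\times M\to[0,\infty)$ that vanishes exactly on the diagonal and has nondegenerate Hessian transverse to it. It determines a Riemannian metric $g$ with distance $d$ such that $\phi=d^2+O(d^3)$. Gradients, Hessians, norms and integrals refer to $g$.

For a finite graph with positive edge weights $w_{ij}$, consider

$$E(x)=\sum_{\{i,j\}}w_{ij}\,\phi(x_i,x_j),\qquad x\in M^n. \tag{1}$$

If $M$ lies in a Euclidean space and $\phi(x,y)=|x-y|^2$, the negative gradient flow of $E$ is the Kuramoto model on $M$. On a connected graph, the global minimizers are the synchronized states $x_1=\dots=x_n$. Any other local minimizer is *spurious*. We call $\phi$ *benign* if no connected graph has a spurious local minimizer.

> **Q:** *Which pairs $(M,\phi)$ are benign?*

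Let $U$ be a vector field and $V=(V_1,V_2,\dots)$ a sequence of vector fields. Put $|V|^2=\sum_l|V_l|^2$ and

$$A(U)(x,y)=d\phi\big[(U(x),U(y))\big],\qquad Q(V)(x,y)=\sum_l\nabla^2\phi\big[(V_l(x),V_l(y))\big],$$

where $\nabla^2\phi$ is viewed as a quadratic form. Move every agent with velocity $\sum_l\xi_lV_l$ and acceleration $U$, using the same independent standard Gaussians $\xi_l$ for all agents. The expected second derivative of $E$ is the weighted sum of $A(U)+Q(V)$ over the edges.

A *certificate* is a pair $(U,V)$ with $|U|+|V|^2$ integrable and

$$A(U)+Q(V)\le0\quad\text{almost everywhere on }M\times M. \tag{2}$$

Suppose finitely many smooth fields satisfy (2) strictly at all $x\neq y$. Then every second-order critical point on a connected graph is synchronized. If $M$ and $\phi$ are analytic, the flow then synchronizes from almost every initial state. This is the argument of McRae and Boumal [1], who take $U=0$.

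Let $K$ be the group of diffeomorphisms preserving $\phi$. It is a closed subgroup of the isometry group of $g$, with Lie algebra $\mathfrak k=\{U:A(U)=0\}$. Symmetries give no information about descent, so we call a certificate *nontrivial* if some $V_l\notin\mathfrak k$.

A *trap* is an unsynchronized critical point on a connected graph whose Hessian is positive semidefinite, with kernel equal to the tangent space of its $K$-orbit. A trap is a spurious local minimizer. Its orbit attracts an open set of initial states.

**Theorem 1.** *Let $\phi$ be a coupling on a closed connected manifold. If no connected simple unweighted graph has a trap, then there is a nontrivial certificate. Its fields $V_l$ can be chosen orthogonal to $\mathfrak k$ in $L^2$, and they satisfy $\sum_l\|V_l\|_{H^1}^2<\infty$.*

A nontrivial certificate is therefore necessary both for benignness and for almost-global synchronization on all connected graphs. It is not sufficient on every manifold. On $S^2\times S^1$, the first factor supplies a certificate and the second supplies spurious minimizers.

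### 1.2 An exact criterion and synchronization by common noise

Let a vector field act on functions on $M^n$ by differentiating in all coordinates at once. For smooth fields, $V_l^2\phi=Q(V_l)+A(\nabla_{V_l}V_l)$. With $V_0=U-\sum_l\nabla_{V_l}V_l$, inequality (2) becomes

$$\mathcal A\phi\le0,\qquad \mathcal A=V_0+\sum_{l\ge1}V_l^2 .$$

The operator $\mathcal A$ generates the Stratonovich equation

$$dX_t=V_0(X_t)\,dt+\sqrt2\sum_{l\ge1}V_l(X_t)\circ dW^l_t. \tag{3}$$

Here the agents do not interact, but all are driven by the same Brownian motions. We consider two settings.

- **(I)** A compact Lie group $H$ acts transitively on $M$, its stabilizers act irreducibly on the tangent spaces, and $m\ge2$. The coupling is analytic and $H$-invariant. We call $\mathcal A$ *admissible* if $V_0=0$, $\sum_l\|V_l\|^2_{H^1}<\infty$, and the $V_l$ come in finite blocks, each with $H$-invariant covariance $\sum V_l(x)\otimes V_l(y)$.
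- **(II)** $M$ is an analytic surface and $\phi$ is any analytic coupling. We call $\mathcal A=V_0+\sum_{l=1}^6V_l^2$ *admissible* if all its fields are conformal for $g$.

Setting (I) includes all compact irreducible symmetric spaces of dimension at least two. Setting (II) assumes no symmetry.

**Theorem 2.** *In either setting, the following are equivalent.*

- *(a) $\phi$ is benign.*
- *(b) No connected simple unweighted graph has a trap.*
- *(c) Some admissible $\mathcal A$ satisfies $\mathcal A\phi\le0$ and has $V_l\notin\mathfrak k$ for some $l\ge1$.*
- *(d) For some admissible $\mathcal A$ and every pair of initial points, the solutions $X_t,Y_t$ of (3) make $\phi(X_t,Y_t)$ a supermartingale that tends to zero almost surely.*

Condition (a) concerns all graphs of all sizes, whereas (c) and (d) concern two agents. On a surface, (c) is a convex feasibility problem whose unknowns are a vector and a positive semidefinite matrix, each of size at most six.

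Theorem 2 concerns local minimizers. If its conditions fail, so does almost-global synchronization. If they hold, we obtain almost-global synchronization when $\mathcal A\phi<0$ off the diagonal. We do not claim it otherwise, and we do not bound the size of the smallest graph with a trap.

### 1.3 Implications for spheres and surfaces

On the unit sphere $S^m$, write $\phi(x,y)=\varphi(1)-\varphi(x\cdot y)$. Assume that $\varphi$ is analytic near $[-1,1]$, that $\varphi'(1)>0$, and that $\varphi(t)<\varphi(1)$ for $t<1$.

**Corollary 3.**

- *(i) On $S^2$, such a coupling is benign if and only if $\varphi'(t)+(1+t)\varphi''(t)\ge0$ on $[-1,1]$.*
- *(ii) On $S^m$ with $m\ge2$, the coupling with $\varphi'(t)=e^{\beta t}$ is benign if and only if*
$$\beta\ \ge\ -\tfrac12\Big(m-1+\sqrt{m(m-2)}\Big).$$

Sufficiency under strict inequalities is essentially due to Markdahl, Thunberg and Gonçalves [2]. The new content is necessity and the boundary cases. Exponential interactions arise in models of self-attention [6].

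**Corollary 4.** *Use the Kuramoto coupling $|x-y|^2$ on surfaces in $\mathbb R^3$.*

- *(i) Every non-round ellipsoid has a trap on some connected simple unweighted graph.*
- *(ii) Consider an analytic sphere of revolution with a mirror plane perpendicular to its axis. If it is benign, its metric is a constant multiple of*
$$g_\varepsilon=\frac{dt^2+d\vartheta^2}{\cosh^2t+\varepsilon}\qquad\text{for some }\varepsilon>-1.$$
- *(iii) For small $|\varepsilon|$, all connected networks synchronize almost globally on the surface of revolution with metric $g_\varepsilon$. This surface is non-round if $\varepsilon\neq0$.*

Thus an arbitrarily small linear stretch destroys synchronization on $S^2$, while certain other deformations preserve it. The metrics $g_\varepsilon$ include the sausage metrics of [16].

### 1.4 Additional results: the optimal robustness constant

Perturb (1) to $E(x)+\sum_if_i(x_i)$, with smooth $f_i:M\to\mathbb R$. Let $C_*\in(0,\infty]$ be the least constant such that

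$$E(x)\le C_*\sum_i\Big(|\nabla f_i(x_i)|+\|\nabla^2f_i(x_i)\|_{\rm op}\Big) \tag{4}$$

for all graphs, all $f_i$, and all second-order critical points of the perturbed cost. We set $C_*=\infty$ if no finite constant works.

Let $\kappa$ be the supremum of the $c\ge0$ for which finitely many smooth fields satisfy

$$A(U)+Q(V)\le-c\phi,\qquad|U|\le1,\qquad|V|\le1. \tag{5}$$

For a finite set $P\subset M$ with at least two points, define $\kappa_P$ by imposing (5) only on $P$. This is a semidefinite program in $U$ and the covariance of $V$.

**Theorem 5.** *For every coupling on a closed connected manifold,*
$$1/C_*=\kappa=\inf_P\kappa_P .$$

Whenever a bound (4) holds, smooth random directions prove it, with constants arbitrarily close to optimal. For real Stiefel manifolds of $r$-frames in $\mathbb R^p$, the computation in [1] gives $\kappa>0$ when $p\ge r+3$.

## 2 Related work

### 2.1 Sufficient conditions and obstructions

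Markdahl, Thunberg and Gonçalves [2, 3] treat spheres and Stiefel manifolds by tracing the Hessian over projected constant fields. Random tangent directions appear in [7, 8]. McRae and Boumal [1] choose a distribution that reaches the sharp range $p\ge r+2$, and [6] applies the method to nonlinear interactions. These are the closest works to ours.

Markdahl [5] gives a sufficient inequality for convex hypersurfaces. He treats ellipsoids under a different protocol, equivalent to the one on the sphere. In [4] he proves that a nontrivial fundamental group forces multistability, as do locally shortest closed geodesics for the intrinsic protocol. We know of no earlier converse that produces a descent certificate from the absence of traps.

### 2.2 Averaging and duality

Averaging a second variation over vector fields goes back to Lawson and Simons [11]; see Howard and Wei [12] for harmonic maps. Convex duality is used to find test directions for low-rank factorizations in [9, 10]. Our finite-dimensional separation step resembles the duality between stresses and flexes of Connelly and Whiteley [13]. The main work here is to pass to one nonzero certificate on the whole manifold, and then to show that a non-strict inequality suffices.

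### 2.3 Stochastic flows

Synchronization by common noise and its analysis through the two-point motion are classical; see Baxendale [14] and, recently, Engel and Shalova [17]. Elworthy and Rosenberg [15] connect moment stability of flows to the Lawson–Simons argument. Theorem 2 adds an equivalence with the landscapes of deterministic interacting networks.

## 3 Key mathematical tools

Embed $(M,g)$ isometrically in $\mathbb R^D$ by Nash's theorem. Tangent vectors at different points are subtracted in $\mathbb R^D$. Let $\pi$ be the nearest-point projection. For small $z\in\mathbb R^D$, the map

$$\theta_z(x)=\pi(x+z)$$

is a diffeomorphism of $M$. The velocity of $t\mapsto\theta_{tz}(x)$ at zero is the tangential part $Z_z(x)$ of $z$.

If $z$ has a smooth density supported in $|z|\le\delta$, put $T_\delta F=\mathbb E\,[F\circ\theta_z]$. The substitution $y=x+z$ shows that $T_\delta$ maps $L^1$ boundedly into every $C^k$. In particular it is compact on $L^2$. Its norm on $L^2$ is bounded uniformly for small $\delta$.

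### 3.1 Behavior near the diagonal

**Lemma 6.** *Let $R_{x,y}$ be a smooth family of quadratic forms on $T_xM\oplus T_yM$, invariant under exchange of the two points. Suppose $R_{x,x}(v,v')$ depends only on $v-v'$. Then, with $d=d(x,y)$,*

$$|R_{x,y}(v,v')|\le C\|R\|_{C^2}\big(|v-v'|^2+d^2(|v|^2+|v'|^2)\big). \tag{6}$$

*This applies to $\nabla^2\phi$, which also satisfies, for some $c_0>0$,*

$$\nabla^2\phi[(v,v')]\ge c_0|v-v'|^2-Cd^2(|v|^2+|v'|^2). \tag{7}$$

*Proof.* Both bounds are immediate away from the diagonal. Near it, write $(x,y)=(\exp_p(-e),\exp_pe)$. Transport $v,v'$ to $p$, and call their sum $s$ and their difference $r$. Then $|r|=|v-v'|+O(d(|v|+|v'|))$.

Exchange acts by $(e,s,r)\mapsto(-e,s,-r)$. The $ss$ block of $R$ is even in $e$ and vanishes at $e=0$, so it is $O(d^2)$. The $sr$ block is $O(d)$. This proves (6). For $\nabla^2\phi$, the $rr$ block at $e=0$ is $2|r|^2$, and Young's inequality gives (7). ∎

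For a smooth function $\psi$, a change of variables gives

$$\int\psi(x)A(U)(x,\theta_zx)\,dx=\int\langle U,Y_z\rangle,$$

where $Y_z(x)$ is smooth in $(z,x)$ and independent of $U$. For smooth $U$, with $L$ denoting the Lie derivative, this equals

$$\int\psi\,(L_Ug)(Z_z,Z_z)+O(|z|^3). \tag{8}$$

This identifies the Taylor coefficients of $Y_z$ through order two. Hence $Y_z=O(|z|^2)$, and (8) holds for all $U\in L^1$, with $L_Ug$ a distribution.

Write $\sigma=|U|+|V|^2$. Suppose that $A(U)+Q(V)\le\eta(1+\sigma(x)+\sigma(y))$ for all $x,y$ in a set of full measure. Set $y=\theta_zx$, integrate, and use (7) and $Y_z=O(|z|^2)$. We obtain

$$\int|V\circ\theta_z-V|^2\le C(|z|^2+\eta)\Big(1+\int\sigma\Big). \tag{9}$$

Define the symmetric tensor $B(W)$ by

$$B(W)(Z,Z)=2|\nabla_ZW|^2-2\,\mathrm{Rm}(W,Z,Z,W).$$

Its trace is $2|\nabla W|^2-2\operatorname{Ric}(W,W)$. For smooth $W$, we have $B(W)=L_W^2g-L_{\nabla_WW}g$.

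**Lemma 7.** *Every certificate has $\sum_l\|V_l\|_{H^1}^2<\infty$ and*

$$I(V):=\sum_l\int\big(|\nabla V_l|^2-\operatorname{Ric}(V_l,V_l)\big)\le0 .$$

*If $I(V)=0$, then $L_Ug+\sum_lB(V_l)=0$. If $V=0$, then $U\in\mathfrak k$.*

*Proof.* Inequality (2) holds at every pair of Lebesgue points of $U$ and $V$, taken in the $L^2$ sense for $V$. So (9) holds with $\eta=0$, which gives the $H^1$ bound.

Evaluate (2) at $(x,\theta_{tz}x)$, integrate against $\psi\ge0$, and divide by $t^2$. By (6), the resulting quadratic forms in $V$ are uniformly bounded on $H^1$. As $t\to0$, they converge on smooth fields to $\int\psi\sum_lB(V_l)(Z_z,Z_z)$, and hence they do so on $H^1$. Together with (8), this gives

$$\Big(L_Ug+\sum_lB(V_l)\Big)(Z_z,Z_z)\le0$$

as a distribution. Sum over an orthonormal basis of $\mathbb R^D$ and integrate. Since $\int\operatorname{div}U=0$, we get $I(V)\le0$. If $I(V)=0$, each of these nonpositive distributions has zero mass and vanishes. The basis was arbitrary, so the tensor vanishes.

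If $V=0$, then $L_Ug=0$, so $U$ is a smooth Killing field. Its flow lies in a compact group and returns arbitrarily close to the identity at arbitrarily large times. Since $\phi$ is nonincreasing along the flow, it is constant along it. ∎

### 3.2 From finite sets to the manifold

Let $P_h$ be finite $h$-nets with $h\to0$, and partition $M$ into their Voronoi cells. Extend a vector field on $P_h$ to $M$ by parallel transport from the center of each cell.

**Lemma 8.** *Fix $c\ge0$. Suppose $A(U_h)+Q(V_h)\le-c\phi$ on $P_h\times P_h$, and $\sigma_h=|U_h|+|V_h|^2$ is bounded in $L^1$. Along a subsequence:*

- *$U_h\to U$ weakly in $L^1$.*
- *The covariance operators $\Sigma_h=\sum_lV_{h,l}\otimes V_{h,l}$ on $L^2$ converge in trace norm to some $\Sigma=\sum_lV_l\otimes V_l$.*
- *$A(U)+Q(V)\le-c\phi$ almost everywhere.*

*If $U=0$ and $V=0$, then $\int\sigma_h\to0$ along this subsequence.*

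*Proof.* Smoothness of $\phi$ gives, for all $x,y\in M$,

$$A(U_h)+Q(V_h)\le-c\phi+Ch\,(1+\sigma_h(x)+\sigma_h(y)). \tag{10}$$

By (9), $\|(1-T_\delta)\Sigma_h^{1/2}\|_{\rm HS}^2\le C(\delta^2+h)$. Thus $\Sigma_h$ is within $C\sqrt{\delta^2+h}$ of $T_\delta\Sigma_hT_\delta^*$ in trace norm. For fixed $\delta$, the latter operators form a precompact family, since $T_\delta$ is compact and the traces are bounded. So a subsequence of $\Sigma_h$ converges in trace norm.

The covariance kernels then converge in $L^2(M\times M)$, and their diagonals converge in $L^1(M)$. Therefore $Q(V_h)\to Q(V)$ and $|V_h|^2\to|V|^2$ in $L^1$.

Next let $b(x,y)=\nabla_x\phi(x,y)$. Near the diagonal, $b(x,y)=-2\log_xy+O(d^2)$. By compactness of the unit tangent bundle, there are $c_1>0$ and finitely many smooth probability densities $\psi_j$ such that

$$\max_j\int\langle u,b(x,y)\rangle\,\psi_j(y)\,dy\ge c_1|u|\qquad\text{for all }u\in T_xM.$$

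Integrate (10) against $\psi_j(y)$ and absorb the term $Ch|U_h(x)|$. For small $h$,

$$|U_h(x)|\le C\max_j\Big|\int\langle U_h(y),b(y,x)\rangle\psi_j(y)\,dy\Big|+C\big(|V_h(x)|^2+\operatorname{tr}\Sigma_h+h\big). \tag{11}$$

The first term is uniformly bounded, so the $U_h$ are uniformly integrable. A subsequence converges weakly in $L^1$, and (10) passes to the limit.

If both limits vanish, the first term of (11) tends to zero pointwise and boundedly, and the second tends to zero in $L^1$. Hence $\int\sigma_h\to0$. ∎

### 3.3 Removing the weights

**Lemma 9.** *If a weighted graph has a trap, then so does a simple unweighted graph.*

*Proof.* A trap $x$ is a nondegenerate minimizer on a slice normal to $Kx$. After a small change of weights, it persists as a minimizer $x'$ on the slice. By $K$-invariance, $x'$ is a local minimizer on $M^n$. Its Hessian has nullity at most $\dim Kx\le\dim Kx'$, so $x'$ is a trap. We may therefore take rational weights, and then integer weights.

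Replace each vertex by a clique of size $N$. Join cliques $i$ and $j$ by a $w_{ij}$-regular bipartite graph, and place all of clique $i$ at $x_i$. This configuration is critical.

By regularity, the Hessian splits between perturbations constant on each clique and those with zero mean on each clique. On the first space it is $N$ times the original Hessian. On the second it is at least $2N-C$, with $C$ independent of $N$. For large $N$ we obtain a trap. ∎

## 4 Proofs of the main theorems

### 4.1 Existence of a certificate

We prove Theorem 1. By Lemma 9, no weighted graph has a trap. Place one agent at each point of a fine net $P=P_h$. Let $\mathcal W$ be the polyhedral cone of nonnegative weights for which this configuration is critical. Let $\mathcal N$ be the orthogonal complement of $\mathfrak k|_P$ in $\bigoplus_{p\in P}T_pM$, weighting each point by the volume of its cell. For fine nets, $\mathcal N\ne0$.

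No $w\in\mathcal W$ makes the Hessian positive definite on $\mathcal N$. Otherwise, since symmetries lie in the kernel at a critical point, the Hessian would be positive semidefinite with kernel exactly $\mathfrak k|_P$. Any connected component containing an edge would then be a trap.

Separate the cone $\{\nabla^2E_w|_{\mathcal N}:w\in\mathcal W\}$ from the open cone of positive definite forms. This gives a nonzero positive semidefinite tensor $\sum_lV_{h,l}\otimes V_{h,l}$, with $V_{h,l}\in\mathcal N$, such that

$$\sum_{\{p,q\}}w_{pq}\,Q(V_h)(p,q)\le0\qquad\text{for all }w\in\mathcal W.$$

The equations defining $\mathcal W$ say that $\sum w_{pq}A(U)(p,q)=0$ for all $U$. By Farkas' lemma, some $U_h$ satisfies $A(U_h)+Q(V_h)\le0$ on every pair of $P$.

Subtract an element of $\mathfrak k$ so that $U_h\in\mathcal N$. Rescale by $(U_h,V_h)\mapsto(s^2U_h,sV_h)$ so that $\int\sigma_h=1$. Lemma 8 gives a certificate $(U,V)\neq(0,0)$ with all fields orthogonal to $\mathfrak k$.

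If $V=0$, Lemma 7 gives $U\in\mathfrak k$ and hence $U=0$, a contradiction. So the certificate is nontrivial. Lemma 7 supplies the $H^1$ bound. ∎

### 4.2 Regularity of the certificate

We begin the proof of Theorem 2. Clearly (a) implies (b). Assume (b), and take the certificate of Theorem 1.

*Setting (I).* Average $U$ and the covariance $\Sigma$ over $H$. This preserves (2), the trace of $\Sigma$, and orthogonality to $\mathfrak k$. Irreducibility and $m\ge2$ exclude nonzero invariant vector fields, so now $U=0$.

The positive eigenspaces of $\Sigma$ are finite-dimensional and $H$-invariant, and hence consist of analytic fields. Use scaled orthonormal bases of these spaces as blocks. In each block, $\sum\nabla_{V_l}V_l$ is invariant and thus zero, while $\sum(|V_l|^2+|\nabla V_l|^2)$ is constant on $M$. The $H^1$ bound makes these constants summable. Therefore $\sum_lV_l^2\phi$, summed by blocks, converges uniformly to $Q(V)\le0$. This proves (c).

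*Setting (II).* On a closed surface, Yano's formula [18] reads

$$\int\big(|\nabla W|^2-\operatorname{Ric}(W,W)\big)=\tfrac12\int|(L_Wg)^\circ|^2,$$

where $\circ$ denotes the trace-free part. Lemma 7 forces every $V_l$ to be conformal and gives $I(V)=0$. Weakly conformal fields are analytic by elliptic regularity, and they form a space of dimension at most six. Diagonalizing the covariance leaves at most six fields. The equality case of Lemma 7 becomes

$$L_{V_0}g+\sum_lL_{V_l}^2g=0. \tag{12}$$

Each $L_{V_l}^2g$ is a pointwise multiple of $g$, so $V_0$ is conformal too. This proves (c).

### 4.3 The common noise synchronizes

We show that (c) implies (d).

First, (3) is well posed. Only the infinite sum in (I) needs comment. Use an $H$-equivariant Euclidean embedding. The diffusion coefficient is Lipschitz with values in $\ell^2$, by the summable constants above. The Itô drift is equivariant and hence smooth. Truncations to finitely many blocks have uniformly Lipschitz coefficients that converge uniformly. Their solutions converge in $L^2$ on bounded time intervals, and the resulting $n$-point motions are Feller.

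Let $\Gamma$ be the group generated by the flows of finite linear combinations of $V_0,V_1,\dots$. By the support theorem [19], solutions of the truncated equations lie in the closure of the trajectories with piecewise constant controls. Passing to the limit, the $n$-point motion from $x$ stays in $\overline{\Gamma x}$.

**Lemma 10.** *Let $F$ be analytic on $M^n$, and let $X_t$ be the $n$-point motion from $x$. If $F(X_t)=F(x)$ almost surely up to a positive stopping time, then $F$ is constant on $\overline{\Gamma x}$.*

*Proof.* The quadratic variation vanishes, so $V_lF(X_t)=0$ up to that time for every $l\ge1$. The same argument applied to $V_lF$ gives $V_l^2F(X_t)=0$. The drift vanishes too, so $V_0F(X_t)=0$.

By induction, every nonempty product of the fields $V_l$, $l\ge0$, annihilates $F$ at $x$. By analyticity, this property and the value of $F$ are preserved along each flow generating $\Gamma$. ∎

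Call a pair of distinct points *rigid* if $\phi$ is constant on its $\Gamma$-orbit.

**Lemma 11.** *Under (c), there is $\eta>0$ such that every rigid pair has $\phi\ge\eta$.*

*Proof.* We first show that $\Gamma$ is not equicontinuous. Otherwise its closure is a compact group of homeomorphisms. Haar measure then gives an invariant probability measure $\nu$ with full support on the orbit closure of any given pair. Since $\int\mathcal A\phi\,d\nu=0$ and $\mathcal A\phi\le0$, we have $\mathcal A\phi=0$ on that set. Consequently

$$0=\int\mathcal A(\phi^2)\,d\nu=2\int\sum_{l\ge1}(V_l\phi)^2\,d\nu.$$

The pair was arbitrary, so $V_l\in\mathfrak k$ for every $l\ge1$. This contradicts (c).

In setting (I), suppose there are arbitrarily short rigid pairs. Their directions accumulate at a unit tangent vector $v$ with $|D\gamma\,v|=1$ for all $\gamma\in\Gamma$. Since $H$ normalizes $\Gamma$, every vector in $Hv$ has this property. By irreducibility, $Hv$ contains a basis of one tangent space, and its translates give bases of all the others. Thus $\|D\gamma\|$ is uniformly bounded. This would make $\Gamma$ equicontinuous.

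In setting (II), $\Gamma$ consists of conformal maps. The only closed surface with noncompact conformal group is the sphere. By the convergence property of Möbius maps, some sequence $\gamma_k\in\Gamma$ tends to a constant $q$ away from one point $p$. We may also assume $\gamma_kp\to p'$. Every rigid pair must then contain $p$ and have cost $\phi(p',q)$. So all rigid pairs, if any exist, have the same positive cost. ∎

Since $\mathcal A\phi\le0$, the process $\phi(X_t,Y_t)$ is a bounded supermartingale. Divide a minimizing geodesic between its initial points into $N$ equal pieces, with endpoints $y_0,\dots,y_N$. Then $\phi(y_j,y_{j+1})\le C/N^2$.

Run the $(N+1)$-point motion from these points, and let $\nu$ be a weak limit point of its time-averaged laws. The measure $\nu$ is stationary. Each consecutive pair has mean cost at most $C/N^2$ under $\nu$.

In the stationary process, each pair cost is a supermartingale with constant first and second moments. It is therefore constant in time. By Lemma 10, each consecutive pair is $\nu$-almost surely either coincident or rigid.

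By Lemma 11 and Markov's inequality, a given consecutive pair is distinct with probability at most $C/(\eta N^2)$. A union bound gives

$$\lim_{t\to\infty}\mathbb E\,\phi(X_t,Y_t)=\int\phi(x_0,x_N)\,d\nu(x)\le\frac{C\max\phi}{\eta N}.$$

Since $N$ is arbitrary, the limit is zero. The supermartingale convergence theorem now proves (d).

### 4.4 Local minimizers are synchronized

Assume (d), and let $x$ be a local minimizer of $E$. Run the $n$-point motion from $x$. Stop it on leaving a neighborhood on whose closure $E\ge E(x)$.

The stopped energy is a supermartingale bounded below by its initial value, so it is constant. By Lemma 10, $E$ is constant on $\overline{\Gamma x}$, and hence along the unstopped motion. But $E(X_t)\to0$ by (d). Thus $E(x)=0$. This proves (a) and completes Theorem 2. ∎

### 4.5 The robustness constant

We prove Theorem 5 by showing $\kappa\le1/C_*\le\inf_P\kappa_P\le\kappa$.

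*First inequality.* Suppose (5) holds. At a second-order critical point of the perturbed cost, testing with $U$ and the $V_l$ gives

$$0\le-cE(x)+\sum_i\Big(\langle\nabla f_i,U\rangle+\sum_l\nabla^2f_i[V_l]\Big)(x_i).$$

Since $|U|,|V|\le1$, we obtain $c\le1/C_*$.

*Second inequality.* Place one agent at each point of $P$. Let $w$ range over nonnegative weights with $E_w=1$ at this configuration. The minimax theorem gives

$$-\kappa_P=\max_w\ \min\Big\{dE_w[U]+\langle\nabla^2E_w,\Sigma\rangle:\ |U_i|\le1,\ \Sigma\succeq0,\ \operatorname{tr}\Sigma_{ii}\le1\Big\}.$$

The inner problem is strictly feasible. By semidefinite duality,

$$\kappa_P=\min\Big\{\sum_i(|\nabla_iE_w|+k_i):\ k_i\ge0,\ \nabla^2E_w+\operatorname{diag}(k_iI)\succeq0\Big\},$$

where the minimum is over $w$ and $k$. Choose $f_i$ with gradient $-\nabla_iE_w$ and Hessian $k_iI$ at $x_i$. The configuration becomes second-order critical, so (4) gives $\kappa_P\ge1/C_*$.

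*Third inequality.* Let $c=\inf_P\kappa_P$, and assume $c>0$. Lemma 8 gives measurable fields satisfying (5) at all pairs in a set of full measure. We must smooth them. Since $|A(U)|\le Cd$, inequality (7) gives, on that set,

$$|V(x)-V(y)|^2\le C\,d(x,y). \tag{13}$$

For $\theta=\theta_z$ with $|z|\le\delta$, define

$$U^\theta(x)=(D\theta_x)^*\,U(\theta x),\qquad V^\theta(x)=(D\theta_x)^{-1}V(\theta x).$$

The expression $D\theta_x\,b(x,y)-b(\theta x,\theta y)$ vanishes with its first derivatives on the diagonal. It also vanishes identically at $z=0$. It is therefore $O(\delta d^2)$, and

$$A(U^\theta)(x,y)\le A(U)(\theta x,\theta y)+C\delta d^2.$$

The difference between $\nabla^2\phi$ and its pushforward by $\theta\times\theta$ satisfies the hypotheses of Lemma 6, with $C^2$ norm $O(\delta)$. Combining (6) and (7) gives, for a fixed $C_1$,

$$Q(V^\theta)(x,y)\le(1+C_1\delta)\,Q(V)(\theta x,\theta y)+C\delta d^2.$$

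Average over $z$ with a smooth density. For each $x$, the point $\theta_zx$ lies almost surely in the full-measure set above. The fields $\bar U=\mathbb EU^\theta$ and $\bar V_l=\mathbb EV_l^\theta$ are smooth, and $\sum_l\|\bar V_l\|_{C^1}^2<\infty$.

By (13), $\mathbb E|V^\theta(x)-\bar V(x)|^2\le C\delta$. Since $Q$ is quadratic, (7) yields

$$Q(\bar V)=\mathbb E\,Q(V^\theta)-\mathbb E\,Q(V^\theta-\bar V)\le\mathbb E\,Q(V^\theta)+C\delta d^2.$$

Finally, $\phi(\theta x,\theta y)\ge(1-C\delta)\phi(x,y)$ and $d^2\le C\phi$. Hence

$$A(\bar U)+(1+C_1\delta)^{-1}Q(\bar V)\le-(c-C\delta)\phi,\qquad|\bar U|,|\bar V|\le1+C\delta.$$

By (6), keeping sufficiently many of the $\bar V_l$ costs at most $\delta\phi$. Rescale and let $\delta\to0$ to get $\kappa\ge c$. ∎

## 5 Proofs for spheres and surfaces

### 5.1 Nonlinear interactions

Let $J_a(x)=e_a-(e_a\cdot x)x$ for $a=1,\dots,m+1$, and put $\mathcal J=\sum_aJ_a^2$. With $t=x\cdot y$, we have $J_at=(1-t)\,e_a\cdot(x+y)$. Thus

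$$\mathcal J\varphi=2(1-t)\big[(m-1-t)\varphi'+(1-t^2)\varphi''\big]. \tag{14}$$

The condition $\mathcal A\phi\le0$ reads $\mathcal A\varphi\ge0$.

*Proof of Corollary 3(i).* Use setting (II) and average the generator over $O(3)$. The conformal fields split into two inequivalent irreducible representations: the rotations and the span of the $J_a$. Rotations annihilate $\phi$. An averaged nontrivial generator therefore acts on $\phi$ as a positive multiple of $\mathcal J$. Theorem 2 and (14) give the claim.

*Proof of Corollary 3(ii).* For $m=2$, use (i). For $m\ge3$, put $t_0=m-1-\sqrt{m(m-2)}$, so that $t_0+1/t_0=2(m-1)$. The claimed threshold is $-1/(2t_0)$. The identity

$$m-1-t-\frac{1-t^2}{2t_0}=\frac{(t-t_0)^2}{2t_0}$$

shows that $\mathcal J$ satisfies Theorem 2(c) at and above the threshold. Below it, $\mathcal J\varphi(t_0)<0$. We show that no other field can compensate.

Let $G_k$ be the zonal spherical polynomial of degree $k$, with $G_k(1)=1$. Laplace's formula is

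$$G_k(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,u\big)^k,$$

where $u$ is one coordinate of a uniform point of $S^{m-1}$. It gives $G_2(t_0)\le t_0^2$ and $G_3(t_0)\le t_0^3$. For $k\ge4$,

$$|G_k(t_0)|\le\mathbb E\big(t_0^2+(1-t_0^2)u^2\big)^2\le t_0^4+\frac{2t_0^2}{m}+\frac3{m(m+2)}<t_0 .$$

For the last step, $t_0\le2-\sqrt3$ gives $t_0^3+2t_0/m<1/5$, while $1/t_0<2(m-1)$ gives $3/(m(m+2))<4t_0/5$. Hence $G_k(t_0)<t_0$ for all $k\ge2$.

Now let $\mathcal A$ be admissible in setting (I), with $H=O(m+1)$. By Frobenius reciprocity, the standard representation occurs only once among vector fields, as the span of the $J_a$. So $\mathcal A=\alpha\mathcal J+\mathcal A'$ with $\alpha\ge0$, where the fields of $\mathcal A'$ are orthogonal to the $J_a$. Equivalently, they have mean zero as maps into $\mathbb R^{m+1}$.

Expanding these fields in spherical harmonics gives $\sum_lV_l(x)\cdot V_l(y)=\sum_{k\ge1}p_kG_k(t)$, with $p_k\ge0$. Therefore

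$$\mathcal A'\varphi=2\varphi'\sum_{k\ge2}p_k\,(G_k(t)-t)+\varphi''\sum_l(V_lt)^2.$$

Below the threshold, $\varphi'>0>\varphi''$. The inequality $\mathcal A\varphi(t_0)\ge0$ then forces $\alpha=0$ and $p_k=0$ for all $k\ge2$. Every remaining field is linear and tangent, hence a rotation. So Theorem 2(c) fails. ∎

### 5.2 Surfaces of revolution

*Proof of Corollary 4(ii).* Write $g=\rho(t)(dt^2+d\vartheta^2)$ with $\rho$ even. Conformal fields rescale the metric and the area form by the same factor. Integrating (12) by parts therefore gives

$$\int\Big(\sum_lV_l^2-V_0\Big)F\,\rho\,dt\,d\vartheta=0\qquad\text{for all smooth }F.$$

With $\zeta=t+i\vartheta$, a conformal field satisfies $V\zeta=pe^\zeta+q+se^{-\zeta}$ for complex constants $p,q,s$. For $F=F(t)$, the average of $(\sum V_l^2-V_0)F$ over $\vartheta$ is thus $aF''+b_0F'$. Here $b_0$ is constant, and $a\ge0$ is a linear combination of $1,e^{2t},e^{-2t}$.

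Average the generator with its mirror image. Then $b_0=0$ and $a$ is even. We get $(a\rho)''=0$, so the even function $a\rho$ is constant.

If $a\equiv0$, every $V_l$ with $l\ge1$ is a multiple of $\partial_\vartheta$, and the certificate is trivial. Thus $\rho$ is a positive multiple of $1/a$. Finite area excludes constant $a$, which proves (ii).

*Proof of Corollary 4(iii).* On the unit sphere, write $x_3=\tanh t$ and $\omega=1-x_3^2$. The metric $g_\varepsilon$ is induced by

$$x\mapsto\Big(\frac{(x_1,x_2)}{\sqrt{1+\varepsilon\omega}},\ z(x_3)\Big),\qquad z'(x_3)=\sqrt{\frac{1+2\varepsilon+\varepsilon^2\omega}{(1+\varepsilon\omega)^3}},\qquad z(0)=0 .$$

For small $|\varepsilon|$, these are analytic embeddings that tend smoothly to the standard one. Let $\phi_\varepsilon$ be their Kuramoto couplings, and put $\mathcal A_\varepsilon=\mathcal J+\varepsilon J_3^2$.

This operator is invariant under axial rotations and acts on functions of $t$ as $(\cosh^2t+\varepsilon)\partial_t^2$. Hence it satisfies (12) for $g_\varepsilon$. The symmetric function $\mathcal A_\varepsilon\phi_\varepsilon$ thus has no quadratic term at the diagonal, and so it is $O(|x-y|^4)$.

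By (14), $\mathcal A_0\phi_0=-|x-y|^4$. Smooth dependence on $\varepsilon$ now gives

$$\mathcal A_\varepsilon\phi_\varepsilon\le-(1-C|\varepsilon|)\,|x-y|^4.$$

This certificate is strict off the diagonal, so all connected networks synchronize almost globally.

Let $r$ be the distance to the axis and $\ell$ the arclength along a meridian. For $g_\varepsilon$,

$$(dr/d\ell)^2=(1-\varepsilon r^2)\big(1-(1+\varepsilon)r^2\big). \tag{15}$$

For small $\varepsilon\ne0$ this is quartic in $r$, whereas for a round sphere it is quadratic. ∎

### 5.3 Ellipsoids

We prove Corollary 4(i). By Theorem 2, it suffices to show that a non-round ellipsoid is not benign.

A spheroid with semi-axes $1,1,c$ has

$$(dr/d\ell)^2=\frac{1-r^2}{1+(c^2-1)r^2}.$$

For $c\ne1$ this is not a polynomial in $r$. Part (ii) and (15) therefore exclude it.

Now let the squared semi-axes be $a_1>a_2>a_3>0$, and put $\Pi(s)=\prod_j(s-a_j)$. On an open octant, Jacobi's coordinates $\lambda\in(a_2,a_1)$ and $\mu\in(a_3,a_2)$ give

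$$g=(\lambda-\mu)(du^2+dv^2),\qquad du^2=-\frac{\lambda\,d\lambda^2}{4\Pi(\lambda)},\qquad dv^2=\frac{\mu\,d\mu^2}{4\Pi(\mu)}. \tag{16}$$

The coordinate $\zeta=u+iv$ maps the octant onto a rectangle. By reflection, its inverse extends to a doubly periodic conformal branched covering $\mathbb C\to M$, with a rectangular period lattice. A conformal field on $M$ pulls back to $V\zeta=f(\zeta)$. The function $f$ is elliptic and is odd about each corner of the rectangle. In particular, $\operatorname{Re}f\equiv0$ implies $f\equiv0$.

Suppose the ellipsoid is benign. Then (12) holds with some $V_l\neq0$, $l\ge1$. Choose a value of $v$ inside the rectangle for which $\alpha_2(u)=\sum_{l\ge1}(\operatorname{Re}f_l(u+iv))^2$ is not identically zero. Along this line, (12) reads

$$\alpha_2\lambda''+\alpha_1\lambda'+\alpha_0\lambda+\alpha_{-1}=0 .$$

The lattice is invariant under complex conjugation. So all four coefficients extend to elliptic functions of $u$ for that lattice.

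By (16), $\lambda'^2=R(\lambda)$ with $R(s)=-4\Pi(s)/s$, and $\lambda''=R'(\lambda)/2$. Therefore

$$\big(\tfrac12\alpha_2R'(\lambda)+\alpha_0\lambda+\alpha_{-1}\big)^2=\alpha_1^2R(\lambda).$$

Multiplying by $\lambda^4$ gives a polynomial equation for $\lambda$ over the field of elliptic functions. Its constant term is a nonzero multiple of $\alpha_2^2$, so the polynomial is nonzero.

Hence $\lambda$ extends to a nonconstant meromorphic function on a compact Riemann surface that is a finite branched cover of the period torus. The differential $du$ is holomorphic on this surface. But at a pole of $\lambda$, (16) gives $du^2\sim-d\lambda^2/(4\lambda^2)$, which has a double pole. This contradiction completes the proof. ∎
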